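# The approximation threshold of exhaustive Netflow deployment: full traffic matrices under hop-by-hop routing

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study a problem posed by Bouhtou, Gaubert and Sagnol: activate Netflow on a cheapest set of links so that its records, together with the SNMP link counts, determine the traffic matrix. With arbitrary observation matrices this problem contains Set Cover, and its approximation ratio is logarithmic.

We determine its approximability on networks where every ordered pair of routers is an Origin-Destination (OD) pair, forwarding is by destination with at most $t$ next hops, traffic for a neighbour takes the direct link, and Netflow reports each OD flow that it sees. The threshold is exactly $3t/2$. A deterministic algorithm attains this ratio. For fixed $t$, no smaller constant is achievable unless P = NP (for $t=1$) or NP ⊆ BPP (for $t\ge2$), even with unit costs and shortest-path routing. The lower bounds use the 2026 preprints proving the Unique Games Conjecture and the factor-two hardness of Vertex Cover.

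With unique shortest paths and independent unit-variance noise, we also show that identifiability implies accuracy. Every identifying deployment has mean estimation variance at most 3. For Kiefer's criteria $\Phi_p$ with $-1/2\le p\le0$, it is within an absolute constant of monitoring every link.

**Keywords:** Traffic matrix, Netflow deployment, Experimental design, Approximation threshold.

## 1. INTRODUCTION

### 1.1 Background

An operator knows the load of each of the $l$ links of its network through SNMP, and would like to know the $m$ OD flows that produce these loads. As $m$ is usually much larger than $l$, further measurements are needed. Netflow provides them, at a cost for each interface on which it runs.

Bouhtou, Gaubert and Sagnol [5] modelled the choice of interfaces as an experimental design problem, and asked two questions. The first is to find a cheapest *exhaustive* deployment, one from which all the flows can be recovered. The second is to get as much information as possible from a given budget. For the second question they proved a $1-1/e$ guarantee. For the first they proposed a semidefinite relaxation and a Branch and Bound procedure, with no approximation guarantee. They left open the efficiency of their rounding schemes, and warned that a deployment of full rank might be badly conditioned.

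If the observation matrices are arbitrary, the first question has a logarithmic answer. The greedy algorithm has ratio $1+\ln m$ [22], and diagonal matrices encode Set Cover, for which this is essentially optimal [9]. But that encoding has no network behind it and sets the SNMP matrix to zero. It does not tell us how hard the operator's problem is.

### 1.2 Optimizing the measurement on a network

We answer the first question for full traffic matrices under hop-by-hop routing, that is, under assumptions (A1)–(A3) of section 2. Let $t$ bound the number of next hops.

- **Structure.** A deployment is exhaustive if and only if it sees every two-hop OD pair (Proposition 2.1). Longer routes play no role, and three quarters of the links always suffice.
- **Threshold.** Rounding a linear program gives a $3t/2$-approximation (Theorem 3.5). This ratio is optimal for every fixed $t$, unless P = NP when $t=1$ and unless NP ⊆ BPP when $t\geq2$ (Theorem 3.3). For single-path routing, $\ln m$ is thus replaced by $3/2$.
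- **Noise.** With unique shortest paths, every exhaustive deployment has mean variance at most 3 (Theorem 4.1). The threshold $3/2$ then carries over to the formulation of [5] with a quality constraint, in the ranges of Corollary 4.2.

Section 5 treats costs paid per router and records that give only the destination. It also shows that the budgeted rank problem stays as hard as in the abstract model. The probabilistic part of the hardness proof is in the appendix.

### 1.3 Related Work

Zang and Nucci [23] and Suh, Guo, Kurose and Towsley [21] treated monitor placement as a covering problem, in which flows are seen directly rather than inferred from link counts. Caria and Jukan [6] studied the measurement of the traffic matrix in hybrid SDN/OSPF networks. Chin, Chrobak and Yan [7] gave approximation algorithms for monitoring a single conserved flow. Sagnol [18] developed the budgeted problem of [5] for general matrices. We know of no previous constant ratio for exhaustive deployment with link counts.

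Our rounding adapts known ideas. Random thresholds with a fixed sum go back to Lovász's theorem on covers of partite hypergraphs [1]. Rounding with independent vertex labels was used by Kalantarzadeh, Klein and Reis [12] to delete all paths of a given length from an acyclic digraph, where directed cuts also give integrality gaps [2]. For $t=1$, once Proposition 2.1 is known, the ratio $3/2$ can also be derived from Hochbaum's colouring argument for Vertex Cover [11].

The main work is in the matching lower bound. The hardness known for path deletion [12, 13] gives no constant gap for paths of two links. We start from the hardness of hypergraph vertex cover [4, 14, 16, 17]. For $t\ge2$ we use the container method [3, 19], as in its proof of the sparse Turán theorem of Conlon and Gowers [8] and Schacht [20].

## 2. NETWORK MODEL AND PROBLEM STATEMENT

The network is a directed graph $(V,E)$ without loops or parallel links, with $N$ routers and $l$ links. Activating Netflow on link $e$ costs $c_e\ge0$. We make three assumptions.

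**(A1) Full traffic matrix.** All $m=N(N-1)$ ordered pairs of distinct routers are OD pairs.

**(A2) Hop-by-hop forwarding.** Router $u$ splits the traffic that it holds for a destination $z\neq u$, in fixed positive proportions, among a nonempty set $\operatorname{next}(u,z)$ of at most $t$ out-neighbours. For each $z$, these choices contain no cycle.

**(A3) Direct delivery.** If $uz\in E$, then $\operatorname{next}(u,z)=\{z\}$.

Routing along unique shortest paths satisfies (A2) and (A3) with $t=1$, once unused links are discarded. Equal-cost multipath routing (ECMP) satisfies them whenever each link is the only shortest path between its ends, for instance with the hop-count metric. The Abilene instance of [5] satisfies (A1), and the Opentransit instance does not.

Let $X=(x_r)$ be the vector of OD flows and $A_{e,r}$ the fraction of flow $r$ that crosses $e$. The *support* of $r$ is $\{e:A_{e,r}>0\}$. SNMP measures $AX$. Netflow on link $e$ measures $A_{e,r}x_r$ for every $r$ whose support contains $e$. As in [5], the errors are independent and centred, with unit variance. The information matrix of a deployment $S\subseteq E$ is

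$$M(S)=A^TA+\sum_{e\in S}\operatorname{Diag}\big(A_{e,r}^2\big)_r .$$

We call $S$ *exhaustive* if $M(S)$ is nonsingular. Our problem is

$$\min\ \{c(S): S\subseteq E \text{ is exhaustive}\}. \tag{1}$$

For $p<0$ let $\Phi_p(S)=(\frac1m\operatorname{trace}M(S)^p)^{1/p}$. The limiting cases are $\Phi_0(S)=\det M(S)^{1/m}$ and $\Phi_{-\infty}(S)=\lambda_{\min}(M(S))$. All these criteria are set to 0 when $M(S)$ is singular. The version with a quality constraint, which is Problem (15) of [5], is

$$\min\ \{c(S): \Phi_p(S)\ge\gamma\},\qquad p\le 0,\ \gamma>0. \tag{2}$$

We identify a link $uz$ with the OD pair $(u,z)$. By (A3), the column of $A$ for this pair is the unit vector of the link. Listing these pairs first, we have $A=[\,I\ \ B\,]$.

**Definition.** An OD pair $(u,z)$ is *two-hop* if $uz\notin E$ and $vz\in E$ for every $v\in\operatorname{next}(u,z)$. Its support

$$D(u,z)=\{uv,\ vz : v\in \operatorname{next}(u,z)\}$$

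is called a *diamond*. For $t=1$, a diamond is a route made of two links.

**PROPOSITION 2.1.** *Under (A1)–(A3), a deployment is exhaustive if and only if it meets every diamond.*

PROOF. A vector $X$ is in the kernel of $M(S)$ if and only if $AX=0$ and $x_r=0$ for every $r$ whose support meets $S$.

Suppose that $S$ misses the diamond $D$ of a pair $r$. Put $x_r=1$, put $x_e=-A_{e,r}$ for $e\in D$, and let all other entries be 0. Then $AX=0$, and the supports of all these pairs lie in $D$. So $X$ is a nonzero vector of the kernel.

Conversely, suppose that $S$ meets every diamond, and let $(u,z)$ be a pair that is not a link. Consider the routers other than $z$ that carry its flow and have no link to $z$. The origin $u$ is one of them. Let $u'$ be the last of them in a topological order of the forwarding graph of $z$. The next hops of $u'$ differ from $z$, carry the flow and come later, so they all have a link to $z$. Hence $(u',z)$ is two-hop, and $D(u',z)$ lies in the support of $(u,z)$.

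A kernel vector therefore vanishes on all pairs that are not links. Since $A=[\,I\ \ B\,]$, it vanishes on the others too. □

The positive and negative parts of the kernel vector above are two traffic matrices with the same observations. So the nonnegativity of the flows does not weaken the condition.

**COROLLARY 2.2.** *For any $P\subseteq V$, monitoring all links except those going from $P$ to $V\setminus P$ is exhaustive, for every routing that satisfies (A2) and (A3). Some such deployment costs at most $\frac34c(E)$.*

PROOF. A diamond contains two consecutive links, and they cannot both go from $P$ to $V\setminus P$. For a uniformly random $P$, each link is left out with probability $1/4$. □

Without SNMP, every link would need a monitor for its own OD pair.

## 3. HARDNESS AND APPROXIMABILITY RESULTS

We begin with a family of examples in which Problem (1) is Max-Cut. We then prove the lower bound, and finally give the algorithm that matches it.

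### 3.1 Networks without short cycles

**PROPOSITION 3.1.** *Let $G$ be a connected graph with girth at least 5 and minimum degree at least 3. Use each edge in both directions, with unit costs and hop-count routing. Then the optimum of (1) is $l-\operatorname{maxcut}(G)$. In particular, at least half of the links must be monitored.*

PROOF. The diamonds are the paths $uv,vz$ with $u\ne z$. Corollary 2.2 shows that $\operatorname{maxcut}(G)$ links can be left out.

Conversely, let $U$ be a set of links containing no diamond. If a router $v$ is both a head and a tail in $U$, then its only links in $U$ are $uv$ and $vu$ for a single $u$, and the same holds for $u$. Such routers form a matching, with $k$ edges say. The other $|U|-2k$ links of $U$ go from a set of tails to a disjoint set of heads.

Put these two sets on opposite sides of a cut. Separate the ends of each matching edge, choosing their sides independently at random, and place the remaining routers arbitrarily. At least $2k$ edges outside the matching touch matched routers, and each is cut with probability $1/2$. The expected size of the cut is at least $(|U|-2k)+k+k=|U|$. □

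**Example.** The Petersen network has 30 links and 90 OD pairs, and its maximum cut has 12 edges. It needs exactly 18 monitors.

### 3.2 Hardness of exhaustive deployment

We use the following known result.

**THEOREM 3.2** ([4, 14, 16, 17]). *For all fixed $k\ge2$ and $\varepsilon>0$, it is NP-hard to distinguish between the following cases for a $k$-uniform hypergraph $H$ on $n$ vertices.*

- *YES: some set of at most $(1/k+\varepsilon)n$ vertices meets all hyperedges.*
- *NO: every set of at least $\varepsilon n$ vertices contains a hyperedge.*

This was derived from the Unique Games Conjecture in [14, 4]. The conjecture is proved in the preprint [17], and the case $k=2$ is proved directly in the preprint [16]. A reader who prefers not to rely on these preprints may regard the lower bounds that use Theorem 3.2 as conditional on the conjecture.

**THEOREM 3.3.** (HARDNESS) *Fix $t\ge1$ and $\zeta>0$. Problem (1) has no polynomial-time $(3t/2-\zeta)$-approximation under (A1)–(A3), unless P = NP (for $t=1$) or NP ⊆ BPP (for $t\ge2$).*

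*This holds even with unit costs, bidirectional links, $l\le N^{1+\zeta}$, and ECMP routing for symmetric link weights in $\{4,5,7\}$. For $t=1$ the shortest paths are unique.*

A diamond has up to $2t$ links, so we start from a $2t$-uniform hypergraph $H$ and call its vertices *labels*. We shall give a label to each link. In the YES case, a fraction of about $1/(2t)$ of the links will suffice. In the NO case, nothing will do much better than the fraction $3/4$ of Corollary 2.2.

**Definition.** A *scaffold* is a simple triangle-free graph $\Gamma$ with a label on each edge, in which any two vertices have at most $t$ common neighbours. Each edge gives two opposite *arcs* with the same label.

A pair $\{u,z\}$ is *listed* if it has exactly $t$ common neighbours $v_1,\dots,v_t$, and the labels of the $2t$ edges $uv_i,v_iz$ form a hyperedge of $H$. The arcs $uv_i,v_iz$ then form a *listed diamond*, and so do the reversed arcs.

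**LEMMA 3.4.** *Fix $t\ge1$ and $0<\delta<1/10$. There are $\varepsilon>0$ and a polynomial-time algorithm that builds from $H$ a scaffold with $q$ vertices and $\Lambda\ge q/\delta$ arcs, such that:*

*(a) in the YES case, some set of at most $(\frac1{2t}+2\delta)\Lambda$ arcs meets all listed diamonds;*

*(b) in the NO case, every set of arcs that contains no listed diamond has size at most $(\frac14+\delta)\Lambda$.*

*The algorithm is deterministic for $t=1$. For $t\ge2$ it is randomized and succeeds with probability at least $2/3$.*

PROOF for $t=1$. (The case $t\geq 2$ is in the appendix.) Let $\varepsilon=\delta/8$. Fix a $d$-regular graph $F$ with $d\ge2/\delta$ and girth at least 5, in which every cut contains at most a fraction $\frac12+\delta$ of the edges. A non-bipartite Ramanujan graph of large degree and girth [15] will do, since its least eigenvalue is at least $-2\sqrt{d}$. Let $f$ be its number of vertices.

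*Construction.* Start with $q=8f(dn)^3$ isolated vertices. For each label $a$, repeat the following step $q/(2f)$ times. Choose $f$ vertices that have not been used for $a$ and are at pairwise distance at least 4 in the current graph. Put on them a copy of $F$ with all edges labelled $a$.

The choice can be made greedily. Degrees never exceed $dn$, so a ball of radius 3 has at most $2(dn)^3$ vertices, while at least $q/2$ vertices are unused for $a$.

A new cycle either lies in the new copy of $F$, or contains a new edge and an old path between two chosen vertices. So the girth stays at least 5, and the result is a scaffold. It has $\Lambda=nqd/2\ge q/\delta$ arcs, equally divided among the labels.

*Proof of (a).* Take the arcs whose labels lie in the vertex cover.

*Proof of (b).* Let $U$ contain no listed diamond. For a vertex $v$, let $Z(v)$ be the set of labels that occur both on an arc of $U$ entering $v$ and on an arc of $U$ leaving $v$.

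Suppose that $Z(v)$ contained an edge $\{a,b\}$ of $H$. An entering arc labelled $a$ and a leaving arc labelled $b$ lie on different edges of $\Gamma$, so they would form a listed diamond. Hence $|Z(v)|<\varepsilon n$.

Discard every arc whose label belongs to $Z(v)$ for one of its ends $v$. This removes at most $2d\varepsilon nq=4\varepsilon\Lambda$ arcs. Among the remaining arcs of $U$ with a given label, no vertex is both a head and a tail. These arcs therefore cross a cut of the copies of $F$ in one direction, and there are at most $(\frac14+\frac\delta2)\Lambda/n$ of them. Altogether,

$$|U|\le(\tfrac14+\tfrac\delta2+4\varepsilon)\Lambda=(\tfrac14+\delta)\Lambda.\qquad\square$$

PROOF OF THEOREM 3.3. We must turn the scaffold into a network that routes along the listed diamonds without creating other costly constraints. Take $K$ disjoint copies of $\Gamma$ and one more router $h$. Create the following bidirectional links:

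- a link of weight 4 for each edge of each copy;
- a link of weight 5 between $h$ and every other router;
- a link of weight 7 between any two vertices of a copy that have a common neighbour in $\Gamma$ but are not listed.

Since $\Gamma$ is triangle-free, there are no parallel links. A path with two or more links weighs at least 8. So each link is the unique shortest path between its ends, and (A3) holds.

Now consider two routers that are not linked. A path between them with three or more links weighs at least 12. A path with two links weighs 8 if both links have weight 4, weighs 10 if it goes through $h$, and weighs at least 11 otherwise.

If the pair is listed, its shortest paths are thus the $t$ paths of its listed diamond. If it is not, it has no common neighbour in the scaffold, and its unique shortest path goes through $h$. So (A2) holds, and the diamonds of the network are the listed diamonds and some paths through $h$.

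We apply Proposition 2.1. In the YES case, monitor the arcs given by (a) and the $Kq$ links entering $h$. This is exhaustive and costs at most $(\frac1{2t}+3\delta)K\Lambda$. In the NO case, (b) shows that every exhaustive deployment costs at least $(\frac34-\delta)K\Lambda$. The ratio of these bounds tends to $3t/2$ as $\delta\to0$.

Finally, $N=Kq+1$ and $l\le N(q+1)$. A polynomially large $K$ gives $l\le N^{1+\zeta}$. □

### 3.3 An optimal rounding scheme

By Proposition 2.1, the linear program

$$\min\Big\{\sum_{e}c_ew_e\ :\ w\ge0,\ \ \sum_{e\in D}w_e\ge1\ \text{ for every diamond }D\Big\} \tag{3}$$

is a relaxation of (1), with at most $m$ diamond constraints. Given an optimal $w$, draw for each router $v$ an independent threshold $\theta_v$, uniform on $[\frac16,\frac56]$, and return

$$S=\{\,uv\in E\ :\ t\,w_{uv}\ge\theta_v\ \text{ or }\ t\,w_{uv}\ge1-\theta_u\,\}. \tag{4}$$

**THEOREM 3.5.** (APPROXIMABILITY) *Under (A1)–(A3), the deployment (4) is always exhaustive, and its expected cost is at most $3t/2$ times the value of (3). A deployment meeting this bound can be found in deterministic polynomial time.*

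PROOF. A diamond is the union of at most $t$ paths with two links. One of them, say $uv,vz$, satisfies $tw_{uv}+tw_{vz}\ge1$. Then $tw_{uv}\ge\theta_v$ or $tw_{vz}\ge1-\theta_v$. So $S$ meets the diamond.

Fix a link $e=uv$ and put $y=\frac32tw_e$. We claim that $\Pr[e\in S]\le y$. If $y<1/4$ the probability is 0, and if $y\ge1$ there is nothing to prove. Otherwise we use that $\theta_v$ and $1-\theta_u$ are independent and uniform on $[\frac16,\frac56]$:

$$\Pr[e\in S]=1-\left(\tfrac54-y\right)^2=y-\left(y-\tfrac34\right)^2\le y .$$

The cost bound follows by summing over the links.

The set $S$ depends on $\theta_v$ only through its position relative to one number for each link at $v$. The thresholds can therefore be fixed one at a time, by the method of conditional expectations. □

**Remark.** The integrality gap of (3) is exactly $3t/2$, with no complexity assumption. Apply the construction of section 3.2 to a large complete hypergraph, which is a NO instance. A feasible point of (3) is given by $w=1/(2t)$ on the links of weight 4, and $w=1$ on the links entering $h$.

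**COROLLARY 3.6.** (ROUTING CHANGES) *Given a list of routings, each satisfying (A1)–(A3) on the network or on a subnetwork with the same routers, the cheapest deployment that is exhaustive for all of them can be approximated within $3t/2$ in polynomial time.*

PROOF. Put the diamonds of all the routings into (3). □

## 4. RESOLUTION OF THE PROBLEM WITH NOISE

In this section we assume (A1) and routing along unique shortest paths. Each OD pair $r$ then has a single route, with $|r|$ links, and every subpath of a route is a route.

### 4.1 Identifiability implies accuracy

**THEOREM 4.1.** *Under these assumptions, every exhaustive deployment $S$ satisfies:*

*(i) $\operatorname{trace}M(S)^{-1}\le3m$;*

*(ii) $\Phi_0(S)\ge\Phi_0(E)/6$;*

*(iii) $\Phi_p(S)\ge\Phi_p(E)/45$ for $-1/2\le p<0$.*

PROOF. Let $n_r$ be the number of monitored links on route $r$. Any two consecutive links of $r$ form a diamond. So for $|r|\ge2$,

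$$n_r\ge\lfloor|r|/2\rfloor\ge|r|/3. \tag{5}$$

*Proof of (i).* For $|r|\ge2$, estimate $x_r$ by the mean of its $n_r$ readings, which has variance $1/n_r$. For a link $e\in S$, estimate $x_e$ by its own reading. For $e\notin S$, subtract from the SNMP count of $e$ the estimates of the longer flows through $e$.

These estimators are linear and unbiased. A route $r$ has $|r|-n_r\le n_r+1$ unmonitored links, so the sum of the variances is

$$l+\sum_{|r|\ge2}\frac{1+|r|-n_r}{n_r}\le l+3(m-l)\le3m .$$

By the Gauss–Markov theorem, $\operatorname{trace}M(S)^{-1}$ is at most this sum.

*Proof of (ii).* Let $C=\operatorname{Diag}(|r|)_{|r|\ge2}$ and

$$Q=A^TA+\begin{pmatrix}0&0\\0&C\end{pmatrix},\qquad\text{so that}\qquad Q^{-1}=\begin{pmatrix}I+BC^{-1}B^T&-BC^{-1}\\-C^{-1}B^T&C^{-1}\end{pmatrix}.$$

By (5), $M(S)\succeq Q/3$. Let $\Sigma=I+BC^{-1}B^T$. Its diagonal entries are $\sigma_e=\sum_{r\ni e}1/|r|$, and they sum to $m$.

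The matrix $M(E)$ is obtained from $Q$ by adding the identity to the first block. By Hadamard's inequality and the inequality of arithmetic and geometric means,

$$\frac{\det M(E)}{\det Q}=\det(I+\Sigma)\le\prod_e(1+\sigma_e)\le\Big(1+\frac ml\Big)^l\le2^m .$$

The last step uses $l\le m$. Together with $M(S)\succeq Q/3$, this gives (ii).

*Proof of (iii).* Put $s=-p$ and $W_s=\sum_r|r|^{-s}$. We first show that

$$\sum_e\sqrt{\sigma_e}\le W_{1/2}. \tag{6}$$

A route $r$ through $e$ is determined by its prefix $a$ ending with $e$ and its suffix $b$ starting with $e$. Both are routes, and $|r|\ge\sqrt{|a||b|}$. Hence $\sigma_e\le f_eg_e$, where $f_e$ is the sum of $|a|^{-1/2}$ over the routes ending with $e$, and $g_e$ is the same sum over the routes starting with $e$. Now $\sqrt{\sigma_e}\le(f_e+g_e)/2$ and $\sum_ef_e=\sum_eg_e=W_{1/2}$, which proves (6).

The diagonal of a symmetric matrix is majorized by its spectrum. We apply this to $Q^{-1}$ with the concave function $x^s$. Since $2s\le1$, we have $\sigma^s\le1+2s\sqrt\sigma$, and so

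$$\operatorname{trace}Q^{-s}\le\sum_e\sigma_e^s+(W_s-l)\le W_s+2sW_{1/2}\le(1+2s)W_s .$$

The diagonal entries of $M(E)$ are the numbers $2|r|$. By convexity of $x^{-s}$, we get $\operatorname{trace}M(E)^{-s}\ge2^{-s}W_s$. Combining these bounds with $M(S)\succeq Q/3$ yields

$$\frac{\Phi_p(E)}{\Phi_p(S)}\le6(1+2s)^{1/s}\le6\exp(2)<45 .\qquad\square$$

### 4.2 Deployment under a quality constraint

**COROLLARY 4.2.** *Assume (A1) and unique shortest paths.*

*(i) Let $-1\le p\le0$ and $0<\gamma\le1/3$, or let $-\infty\le p<-1$ and $0<\gamma\le1/(3m)$. Then Problem (2) has a $3/2$-approximation, and none with a smaller constant unless P = NP.*

*(ii) Let $-1/2\le p\le0$, and let $\gamma>0$ be any value for which (2) is feasible. In polynomial time one can find $S$ whose cost is at most $3/2$ times the optimum of (2), with $\Phi_p(S)\ge\gamma/45$. For $p=0$ one gets $\Phi_0(S)\ge\gamma/6$. Unless P = NP, no smaller constant cost factor can be guaranteed together with $\Phi_p(S)>0$.*

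PROOF. The mean $\Phi_p$ is nondecreasing in $p$. For an exhaustive $S$, Theorem 4.1(i) gives $\Phi_{-1}(S)\ge1/3$ and $\lambda_{\min}(M(S))\ge1/(3m)$. In the ranges of (i), Problems (1) and (2) therefore have the same feasible set, and Theorems 3.3 and 3.5 apply.

For (ii), every solution of (2) is exhaustive, and feasibility implies $\gamma\le\Phi_p(E)$. So the deployment of Theorem 3.5 has the stated cost and quality. The lower bound follows by taking $\gamma=1/3$. □

## 5. OTHER DEPLOYMENT PROBLEMS

Assumptions (A1)–(A3) remain in force in this section.

### 5.1 Costs paid per router

In a variant considered in [5], one pays once for a router and monitors all its incoming links.

**PROPOSITION 5.1.** *For fixed $t\geq 1$, the cheapest exhaustive set of routers can be approximated within $t+1$. Any smaller constant is NP-hard to achieve, even with unit costs and ECMP routing on a directed network.*

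PROOF. The diamond $D(u,z)$ is met exactly when a router of $\operatorname{next}(u,z)\cup\{z\}$ is chosen. This is a vertex cover problem with hyperedges of size at most $t+1$. Rounding its linear relaxation at the threshold $1/(t+1)$ gives the upper bound.

Conversely, let $H$ be $(t+1)$-uniform. Take its vertices as routers. For each hyperedge $g$, add a router $u_g$ and pick a vertex $z_g\in g$. Link all ordered pairs except the pairs $(u_g,z_g)$. Give weight 4 to the links between vertices of $H$ and to the links from $u_g$ to $g\setminus\{z_g\}$, and weight 7 to the others.

The only diamonds are the $D(u_g,z_g)$, and the heads of the links of $D(u_g,z_g)$ form the set $g$. The optimum is thus the vertex cover number of $H$, and Theorem 3.2 applies. □

### 5.2 Records that give only the destination

In the second measurement model of [5], Netflow on a link reports only the total traffic for each destination. Here we write $M(S)$ for the information matrix of that model.

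**PROPOSITION 5.2.** *Let $\Delta$ be the maximum out-degree. With destination-only records, the following problems can be solved exactly in time $2^\Delta$ times a polynomial:*

- *Problem (1), with arbitrary costs;*
- *the maximization of the rank, of $\Phi_0$ or of $\Phi_{-1}$, for a given number of monitored links.*

*If $t=1$, then $\operatorname{rank}M(S)=l+\sum_{e\in S}(d_e-1)$, where $d_e$ is the number of destinations using $e$.*

PROOF. Let $\xi_{uz}$ be the total traffic for $z$ that router $u$ forwards. Let $\alpha_{e,z}$ be the fraction of it sent on a link $e$ leaving $u$. Flow conservation gives

$$x_{uz}=\xi_{uz}-\sum_{e=vu}\alpha_{e,z}\xi_{vz}.$$

Thus $X=L\xi$, where $L$ is unit triangular in a suitable order, by (A2).

Every measurement on a link leaving $u$ involves only the variables $(\xi_{uz})_z$. So $L^TM(S)L$ is block diagonal. It has one block $M_u$ for each router, which depends only on the monitored links leaving $u$. Consequently,

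$$\operatorname{rank}M(S)=\sum_u\operatorname{rank}M_u,\qquad \det M(S)=\prod_u\det M_u,$$

and, when $M(S)$ is nonsingular,

$$\operatorname{trace}M(S)^{-1}=\sum_u\operatorname{trace}\big((L^TL)_{uu}M_u^{-1}\big).$$

We enumerate the at most $2^\Delta$ choices at each router. This solves (1) router by router. For the other problems, we combine the routers by dynamic programming on the number of monitors.

If $t=1$, each $M_u$ splits further into one block per link. The block of $e$ is the all-ones matrix of order $d_e\geq1$, plus the identity if $e\in S$. The rank formula follows. □

### 5.3 Rank optimization under a budget

We return to OD records. The improvement obtained for exhaustive deployment does not extend to the budgeted problem.

**PROPOSITION 5.3.** *Maximizing $\operatorname{rank}M(S)$ subject to $|S|\le k$ is NP-hard to approximate within $1-1/e+\varepsilon$, for any fixed $\varepsilon>0$, even under (A1)–(A3) with $t=1$. The routing used here is hop-by-hop, but not necessarily by shortest paths.*

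PROOF. We reduce from Max-$k$-Coverage [10]. For each set $i$, create a link $a_ib_i$. Add the links $b_ia_{i'}$ for $i<i'$.

For an element contained in the sets $i_1<\dots<i_f$, create $K$ sources with links to $a_{i_1}$, and $K$ sinks with links from $b_{i_f}$. Its sources, and the routers of the chain $a_{i_1},b_{i_1},\dots,a_{i_f},b_{i_f}$, forward the traffic for its sinks along this chain. Add a hub linked in both directions to every router. All other traffic takes the direct link if there is one, and otherwise goes through the hub.

Call the $K^2$ flows from the sources of an element to its sinks *heavy*. The link $a_ib_i$ sees exactly the heavy flows of the elements of set $i$. A link $b_ia_{i'}$ sees a subset of these, and any other link sees at most $K$ heavy flows. Each link sees $O(K)$ flows that are not heavy, and $l=O(K)$. Here the implied constants are polynomial in the size of the coverage instance.

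The rank of $M(S)$ exceeds the number of flows seen by between 0 and $l$. So the optimal rank is $K^2$ times the optimal coverage, plus $O(K)$. A polynomially large $K$ completes the reduction. □

## 6. CONCLUSIONS AND PERSPECTIVES

For a full traffic matrix under hop-by-hop routing with direct delivery, exhaustive Netflow deployment is decided by the two-hop pairs alone, and its approximation threshold is $3t/2$. With unique shortest paths, noise does not change this picture in the ranges of Corollary 4.2.

Several cases are not covered by our proofs: partial traffic matrices, ECMP ties between a link and a longer path, and the eigenvalue criterion $p=-\infty$ with an arbitrary $\gamma$. It would also be interesting to derandomize the reduction for $t\ge2$.

## 7. REFERENCES

[1] R. Aharoni, R. Holzman, and M. Krivelevich. On a theorem of Lovász on covers in $r$-partite hypergraphs. *Combinatorica*, 16:149–174, 1996.

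[2] N. Alon, B. Bollobás, A. Gyárfás, J. Lehel, and A. Scott. Maximum directed cuts in acyclic digraphs. *J. Graph Theory*, 55:1–13, 2007.

[3] J. Balogh, R. Morris, and W. Samotij. Independent sets in hypergraphs. *J. Amer. Math. Soc.*, 28, 2015.

[4] N. Bansal and S. Khot. Inapproximability of hypergraph vertex cover and applications to scheduling problems. In *ICALP*, 2010.

[5] M. Bouhtou, S. Gaubert, and G. Sagnol. Optimizing the deployment of Netflow to infer traffic matrices in large networks.

[6] M. Caria and A. Jukan. On the IP traffic matrix problem in hybrid SDN/OSPF networks. arXiv:1610.08256, 2016.

[7] F. Chin, M. Chrobak, and L. Yan. Algorithms for placing monitors in a flow network. arXiv:0908.4309, 2009.

[8] D. Conlon and W. T. Gowers. Combinatorial theorems in sparse random sets. *Ann. of Math.*, 184, 2016.

[9] I. Dinur and D. Steurer. Analytical approach to parallel repetition. In *STOC*, 2014.

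[10] U. Feige. A threshold of $\ln n$ for approximating set cover. *J. ACM*, 45:634–652, 1998.

[11] D. S. Hochbaum. Efficient bounds for the stable set, vertex cover and set packing problems. *Discrete Appl. Math.*, 6, 1983.

[12] S. Kalantarzadeh, N. Klein, and V. Reis. A randomized rounding approach for DAG edge deletion. arXiv:2507.07943, 2025.

[13] S. Kenkre, V. Pandit, M. Purohit, and R. Saket. On the approximability of digraph ordering. *Algorithmica*, 78:1182–1205, 2017.

[14] S. Khot and O. Regev. Vertex cover might be hard to approximate to within $2-\varepsilon$. *J. Comput. System Sci.*, 74, 2008.

[15] A. Lubotzky, R. Phillips, and P. Sarnak. Ramanujan graphs. *Combinatorica*, 8, 1988.

[16] OpenAI. The factor-two hardness threshold for Vertex Cover. Preprint, github.com/openai/math, September 2026.

[17] OpenAI. The Unique Games Theorem. Preprint, github.com/openai/math, September 2026.

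[18] G. Sagnol. Approximation of a maximum-submodular-coverage problem involving spectral functions, with application to experimental design. arXiv:1007.4152.

[19] D. Saxton and A. Thomason. Hypergraph containers. *Invent. Math.*, 201, 2015. arXiv:1204.6595.

[20] M. Schacht. Extremal results for random discrete structures. *Ann. of Math.*, 184, 2016.

[21] K. Suh, Y. Guo, J. Kurose, and D. Towsley. Locating network monitors: complexity, heuristics, and coverage. *Computer Communications*, 29, 2006.

[22] L. A. Wolsey. An analysis of the greedy algorithm for the submodular set covering problem. *Combinatorica*, 2, 1982.

[23] H. Zang and A. Nucci. Optimal Netflow deployment in IP networks. In *19th International Teletraffic Congress*, 2005.

## APPENDIX

### Proof of Lemma 3.4 for $t\ge2$

We use the following consequence of Corollary 3.6 of [19]. A set of vertices is *independent* if it contains no hyperedge.

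**Container theorem.** *For each $k\ge2$ there is a constant $c$ with the following property. Let $\mathcal H$ be a $k$-uniform hypergraph with $\omega$ vertices, $e(\mathcal H)$ hyperedges and average degree $\bar d>0$. Let $\Delta_j$ be the largest number of hyperedges containing $j$ given vertices. Suppose that $0<\eta,\tau<1/2$ and*

$$\Delta_j\le\eta\,\tau^{j-1}\bar d/c\qquad(2\le j\le k).$$

*Then there is a family $\mathcal C$ of vertex sets such that every independent set lies in a member of $\mathcal C$, every member spans at most $\eta\,e(\mathcal H)$ hyperedges, and*

$$\log|\mathcal C|\le c\,\omega\,\tau\log(1/\tau)\log(1/\eta).$$

**Parameters.** Put $\rho=\delta/12$ and $\varepsilon=\rho^{3t}/2$. Since $(t+1)(2t-1)<t(2t+1)$, we can fix rational numbers $\mu,\mu'$ with

$$\frac12<\frac{t+1}{2t+1}<\mu<\mu'<\beta:=\frac t{2t-1}.$$

Let $q=n^b$ for a large integer constant $b$, and put $\pi=q^{-\mu}$ and $\tau=q^{-\mu'}$. We may assume that $n$ is large. Asymptotic notation refers to $n\to\infty$, with constants that depend only on $t$ and $\delta$.

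**Construction.** Let $\Gamma_0$ be the random graph on $[q]$ in which each edge is present independently with probability $\pi$. Give each edge an independent uniform label. Obtain $\Gamma$ by deleting every edge that lies in a triangle or in a copy of $K_{2,t+1}$. Then $\Gamma$ is a scaffold.

The expected number of deleted edges is

$$O\big(q^3\pi^3+q^{t+3}\pi^{2t+2}\big)=\pi q^2\cdot O\big(q^{1-2\mu}+q^{t+1-(2t+1)\mu}\big)=o(\pi q^2).$$

By the inequalities of Markov and Chernoff, $\Lambda=(1+o(1))\pi q^2$ with probability $1-o(1)$. In that case $\Lambda\ge q/\delta$, because $\mu<1$.

**Proof of (a).** Fix a vertex cover of $H$ of size at most $(\frac1{2t}+\varepsilon)n$. With probability $1-o(1)$, at most $(\frac1{2t}+\varepsilon+o(1))\pi q^2$ arcs have their label in it. These arcs meet every listed diamond.

**Proof of (b).** Assume the NO case. Let $\Omega$ be the set of triples $(u,v,a)$, where $u\ne v$ are in $[q]$ and $a$ is a label. Define a $2t$-uniform hypergraph $\mathcal H$ on $\Omega$ whose hyperedges are the sets

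$$\{(u,v_i,a_i),\ (v_i,z,a_i') : 1\le i\le t\},$$

where $u,z,v_1,\dots,v_t$ are distinct and $\{a_1,a_1',\dots,a_t,a_t'\}$ is a hyperedge of $H$.

We regard the arcs of $\Gamma_0$ as elements of $\Omega$. If arcs of $\Gamma$ form a hyperedge of $\mathcal H$, they form a listed diamond, because $u$ and $z$ have at most $t$ common neighbours in $\Gamma$. So it suffices to bound the size of the independent sets of $\mathcal H$ that consist of arcs of $\Gamma_0$.

*Step 1: every $C\subseteq\Omega$ with $|C|\ge(\frac14+4\rho)nq^2$ spans at least $\varepsilon q^{t+2}/(2\,t!)$ hyperedges.*

Let $C_a$ be the digraph on $[q]$ formed by the elements of $C$ with label $a$. Split $[q]$ into three parts:

- $P_a$, the vertices with in-degree less than $\rho q$ in $C_a$;
- $P'_a$, the other vertices with out-degree less than $\rho q$;
- $Z_a$, the rest.

At most $\rho q^2$ arcs of $C_a$ enter $P_a$, at most $\rho q^2$ leave $P'_a$, and at most $2q|Z_a|$ touch $Z_a$. The remaining arcs go from $P_a$ to $P'_a$, so there are at most $q^2/4$ of them. Therefore

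$$|C_a|\le\big(\tfrac14+2\rho+2|Z_a|/q\big)q^2,$$

and the mean of $|Z_a|/q$ over the labels is at least $\rho$.

Let $g_a(u,z)$ be the fraction of vertices $v$ for which $uv$ and $vz$ are both in $C_a$. Each vertex of $Z_a$ serves at least $\rho^2q^2$ pairs $(u,z)$. So the mean of $g_a(u,z)$ over $a,u,z$ is at least $\rho^3$. By Jensen's inequality, the mean of $g_a(u,z)^t$ is at least $\rho^{3t}=2\varepsilon$.

For a tuple $(u,z,v_1,\dots,v_t)\in[q]^{t+2}$, let $T$ be the set of labels $a$ such that all $2t$ arcs $uv_i,v_iz$ are in $C_a$. We have just shown that the mean of $|T|/n$ is at least $2\varepsilon$. Hence $|T|\ge\varepsilon n$ for at least a fraction $\varepsilon$ of the tuples. Only a fraction $O(1/q)$ of all tuples have a repeated entry, so at least $\varepsilon q^{t+2}/2$ tuples with distinct entries have $|T|\ge\varepsilon n$.

For each of these, $T$ contains a hyperedge of $H$. Assigning its labels to the $2t$ arcs gives a hyperedge of $\mathcal H$ inside $C$. Each hyperedge comes from at most $t!$ tuples, which proves Step 1.

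*Step 2: containers.* As $H$ has at least one hyperedge, $\bar d$ is at least a constant times $q^t/n$.

Consider $j\ge2$ edges of $K_{2,t}$ that span $\nu$ vertices. If they touch only one of $u,z$, then $j-1=\nu-2$. Otherwise $j\le2(\nu-2)$ and $\nu-2\le t$. In both cases $\nu-2\ge\beta(j-1)$.

A set of $j$ elements of $\Omega$ spanning $\nu$ vertices of $[q]$ lies in $O(n^{2t}q^{t+2-\nu})$ hyperedges. It follows that

$$\frac{\Delta_j}{\tau^{j-1}\bar d}=O\big(n^{2t+1}q^{-(\beta-\mu')(j-1)}\big)\qquad(2\le j\le2t).$$

Put $\eta=\varepsilon/(4\,t!\,n^{2t})$. If $b$ is large enough, the container theorem applies and gives

$$\log|\mathcal C|=O\big(nq^{2-\mu'}\log^2q\big)=o(\pi q^2).$$

Since $e(\mathcal H)\le n^{2t}q^{t+2}$, each container spans at most $\varepsilon q^{t+2}/(4\,t!)$ hyperedges. By Step 1, it has fewer than $(\frac14+4\rho)nq^2$ elements.

*Step 3: union bound.* The family $\mathcal C$ does not depend on $\Gamma_0$. For a fixed $C\in\mathcal C$, the number of arcs of $\Gamma_0$ in $C$ is a sum of independent variables with values in $\{0,1,2\}$, one for each unordered pair of vertices. Its mean is $\pi|C|/n\le(\frac14+4\rho)\pi q^2$.

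By Chernoff's inequality, it exceeds $(\frac14+5\rho)\pi q^2$ with probability at most $\exp(-c'\pi q^2)$, for a constant $c'>0$. Since $\log|\mathcal C|=o(\pi q^2)$, with probability $1-o(1)$ this happens for no container.

Every set of arcs of $\Gamma$ that contains no listed diamond lies in a container. Its size is then at most $(\frac14+5\rho)\pi q^2\le(\frac14+\delta)\Lambda$, which proves (b). □
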